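\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tn}{\wh{\theta}_{n}}
\newcommand{\tpn}{\wh{\theta}_{p,n}}
\newcommand{\rn}{\wh{\rho}_{n}}
\newcommand{\dn}{\wh{D}_{n}}
\newcommand{\ek}{\wh{\veps}_{k}}
\newcommand{\eek}{\wh{\veps}_{k-1}}
\newcommand{\sk}{\sum_{k=1}^{n}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\as}{\quad\textnormal{a.s.}}

\begin{document}

\title[Time reversal and the h-test]{A time-reversal proof of the limit theorems behind the h-test for stable autoregressive processes}
\author{Claude}
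\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Pro\"ia's joint central limit theorem for the least squares estimator and the residual autocorrelation in a stable autoregression of order $p$ whose noise is autoregressive of order one. We run the autoregressive filter backwards in time and pair its output with the residuals. The normal equations then show that the last fitted coefficient factors out of the residual autocorrelation, and the limiting covariance can be read off. A finite variance suffices, where a fourth moment was assumed before. The same expansion gives the almost sure limits and rates, the limit law of the Durbin-Watson statistic, and Pro\"ia's form of Durbin's \textit{h-test}. We also correct one constant in a law of the iterated logarithm.
\end{abstract}

\maketitle

\section{INTRODUCTION}

The statistic of Durbin and Watson \cite{DW} detects serial correlation in the errors of a regression. Malinvaud \cite{Mal} and Nerlove and Wallis \cite{NW} showed that it is misleading when past values of the response are among the regressors, and Durbin \cite{D70} devised the \textit{h-test} for that situation. Bercu and Pro\"ia \cite{BP} found the limit law of the statistic in a first-order autoregression, with or without correlation in the noise. Pro\"ia \cite{P} did the same for every order. His main theorem, \cite[Theorem 3.2]{P}, is the joint asymptotic normality of the fitted coefficients and the residual autocorrelation, with an explicit covariance; the limit law of the statistic and the test follow from it. The sequel \cite{P2} works with causal, ergodic processes and allows noise of any autoregressive order, but obtains the limit law of the residual autocorrelation only under the null hypothesis. We know of no proof of the full theorem other than that of \cite{P}.

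Our aim is to give a simpler one. For $k\geq 1$, let
\begin{equation}\label{model}
\left\{
\begin{array}{ccl}
X_k&=&\theta_1X_{k-1}+\dots+\theta_pX_{k-p}+\veps_k,\\[.5ex]
\veps_k&=&\rho\,\veps_{k-1}+V_k.
\end{array}
\right.
\end{equation}
We assume that $|\rho|<1$ and that $1-\theta_1z-\dots-\theta_pz^p$ has no zero in the closed unit disk. This includes the case $\|\theta\|_1<1$ treated in \cite{P}.

The proof in \cite{P} expands the residual autocorrelation in the sample autocovariances of $(X_k)$. It then inverts a linear system for these autocovariances, checks that a term of order $n$ cancels, and simplifies what remains, through calculations that are mostly omitted for length. We avoid all four steps. The noise $V_k$ is a linear form in $X_k,\dots,X_{k-p-1}$. Let $W_k$ be the same form with its coefficients in reverse order. Apart from end terms, the normal equations give
\begin{equation}\label{idea}
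\rn\approx\tpn\left(\theta_p\rho-\frac{\sum_k\ek W_k}{\sum_k\ek^{\,2}}\right),
\end{equation}
where $\ek$ are the residuals, $\rn$ is their autocorrelation and $\tpn$ is the last fitted coefficient. Sample autocovariances do not depend on the direction of time, so the sum containing $W_k$ turns into sums of past observations multiplied by $V_k$. These are martingales, and the theorem follows.

Several ingredients are not new. Pairing forward and backward prediction errors is the idea of the Levinson-Durbin recursion \cite{Lev}, \cite{D60}. The population version of \eqref{idea} is the classical formula for the diagonal of the GGT matrix as minus a product of two consecutive Verblunsky coefficients \cite[Section 4.1]{Sim}. The first half of Lemma \ref{reversal} below, and the resulting expansion of the fitted coefficients, are equivalent to formulas (B.11) and (B.13) of \cite{P}; we prove them again. Our contribution is the treatment of the residuals in Appendix C. No result of \cite{BP}, \cite{P} or \cite{P2} is used, and the general limit theorems that we need are stated in Appendix A.

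Section 2 concerns the estimator of $\theta$, Section 3 contains the main theorem, Section 4 treats the Durbin-Watson statistic, and Section 5 concludes. Each theorem has the number of its counterpart in the arXiv version of \cite{P}. Appendices A to C prove the almost sure limits, the central limit theorems and the validity of the test. Appendix D proves the almost sure rates and Appendix E makes the link with Durbin's statistic; the main theorem needs neither.

\begin{rem}
A prime denotes transposition. We write $I$ for the identity matrix, $J$ for the matrix that reverses the order of the coordinates, and $e$ for the first basis vector, in the dimension required by the context. Every symmetric Toeplitz matrix commutes with $J$. A ratio with zero denominator is set to $0$.
\end{rem}

\begin{rem}
We say that random vectors $\xi_n$ obey the \emph{quadratic strong law} with covariance $\Sigma$ if
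\[
\lim_{n\to\infty}\frac1{\log n}\sk\xi_k\xi_k'=\Sigma\as
\]
They obey the \emph{law of the iterated logarithm} with covariance $\Sigma$ if, for every vector $v$,
\[
\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}v'\xi_n=\sqrt{v'\Sigma v}\as
\]
Replacing $v$ by $-v$ gives the lower limit.
\end{rem}

\section{ON THE AUTOREGRESSIVE ESTIMATOR}

Throughout, the $V_k$ are independent and identically distributed, with mean $0$ and variance $0<\sigma^2<\infty$. The initial value $X_0=\veps_0$ is any real random variable, and $X_{-1}=\dots=X_{-p}=0$. Put $\Phi_k=(X_k,\dots,X_{k-p+1})'$ and fix a symmetric positive definite matrix $S$. The least squares estimator of \cite{P} is
\begin{equation}\label{ls}
\tn=S_{n-1}^{-1}\sk\Phi_{k-1}X_k,\qquad S_{n-1}=S+\sk\Phi_{k-1}\Phi_{k-1}'.
\end{equation}
Let $c=\theta_p\rho$. Up to sign, $\theta_p$ is the product of the roots of $z^p-\theta_1z^{p-1}-\dots-\theta_p$, so $|c|<1$. Set
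\begin{gather*}
\beta=(\theta_1+\rho,\ \theta_2-\theta_1\rho,\ \dots,\ \theta_p-\theta_{p-1}\rho)',\\
\alpha=(1-c^2)^{-1},\qquad\theta^*=\alpha(I-cJ)\beta.
\end{gather*}

\begin{thm}\label{T21}
The estimator $\tn$ converges almost surely to $\theta^*$.
\end{thm}

To describe the fluctuations, write
\[
Q(z)=(1-\rho z)(1-\theta_1z-\dots-\theta_pz^p)=\sum_{i=0}^{p+1}q_iz^i,
\]
so that $q=(1,-\beta',c)'$. Let $B$ be the matrix of order $p+2$ defined by
\[
(Bu)_d=\sum_{i=0}^{p+1}q_i\,u_{|d-i|},\qquad 0\leq d\leq p+1.
\]

\begin{lem}\label{L21}
The system $B\Lambda=e$ has a unique solution $\Lambda=(\lambda_0,\dots,\lambda_{p+1})'$. For $m\leq p+2$, the matrix $\Delta_m=(\lambda_{|i-j|})_{1\leq i,j\leq m}$ is positive definite.
\end{lem}

\begin{thm}\label{T22}
With $\Sigma_\theta=\alpha^2(I-cJ)\Delta_p^{-1}(I-cJ)$,
\[
\sqrt n\,(\tn-\theta^*)\liml\cN(0,\Sigma_\theta).
\]
\end{thm}

\begin{thm}\label{T23}
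The errors $\tn-\theta^*$ obey the quadratic strong law with covariance $\Sigma_\theta$. If $\dE[V_1^4]<\infty$, they obey the law of the iterated logarithm with the same covariance, and
\begin{equation}\label{normlil}
\limsup_{n\to\infty}\frac{n}{2\log\log n}\,\|\tn-\theta^*\|^2=\lambda_{\max}(\Sigma_\theta)\as
\end{equation}
\end{thm}

\begin{rem}
Formula (2.15) of \cite{P} has the trace of $\Sigma_\theta$ in place of its largest eigenvalue. Since $\Sigma_\theta$ is positive definite, that formula fails for $p\geq2$: an upper limit cannot be exchanged with a sum over coordinates. The preceding matrix formula (2.14) is valid when read as a quadratic form in one fixed direction at a time.
\end{rem}

Lemma \ref{L21} is proved in Appendix A, Theorems \ref{T21} and \ref{T22} in Appendix B, and Theorem \ref{T23} in Appendix D.

\section{ON THE SERIAL CORRELATION ESTIMATOR}

At stage $n$, the residuals are $\ek=X_k-\tn'\Phi_{k-1}$ for $0\leq k\leq n$. In particular $\wh\veps_0=X_0$. Define
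\[
\rn=\frac{\sk\ek\,\eek}{\sk\eek^{\,2}},\qquad\rho^*=c\,\theta_p^*.
\]

\begin{thm}\label{T31}
The estimator $\rn$ converges almost surely to $\rho^*$.
\end{thm}

As in \cite{P}, let $\Gamma=P\Delta_{p+1}P'$, where
\[
P=\begin{pmatrix}P_B&0\\P_L'&\varphi\end{pmatrix},\qquad
\begin{aligned}
P_B&=\alpha(I-cJ)\Delta_p^{-1},\\
P_L&=J(I-cJ)\big(\alpha c\,\Delta_p^{-1}e+\theta_p^*\beta\big),\\
\varphi&=-\alpha^{-1}\theta_p^*.
\end{aligned}
\]
The matrix $P_B$ is symmetric and commutes with $J$. Here is the main theorem. It requires no moment beyond the second, and $\Gamma$ may be singular.

\begin{thm}\label{T32}
As $n\to\infty$,
\[
\sqrt n\begin{pmatrix}\tn-\theta^*\\\rn-\rho^*\end{pmatrix}\liml\cN(0,\Gamma).
\]
Moreover,
\begin{equation}\label{gamma}
\Gamma=\begin{pmatrix}\Sigma_\theta&cJ\Sigma_\theta e\\c\,e'\Sigma_\theta J&\sigma_\rho^2\end{pmatrix},\qquad
\sigma_\rho^2=c^2(\Sigma_\theta)_{pp}+(1-c^2)(\theta_p^*)^2.
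\end{equation}
\end{thm}

\begin{rem}
The numbers $\theta_p^*$ and $-c$ are the partial autocorrelations at lags $p$ and $p+1$ of the stationary solution of \eqref{model}. The two terms of $\sigma_\rho^2$ come from estimating the two factors of $\rho^*$; see \cite{KM} for the asymptotic covariance of such estimates. It is also clear from \eqref{gamma} that $\det\Gamma=(1-c^2)(\theta_p^*)^2\det\Sigma_\theta$, which vanishes exactly when $\theta_p^*=0$.
\end{rem}

\begin{thm}\label{T33}
The errors $\rn-\rho^*$ obey the quadratic strong law with variance $\sigma_\rho^2$. If $\dE[V_1^4]<\infty$, they obey the law of the iterated logarithm with the same variance.
\end{thm}

Theorems \ref{T31} and \ref{T32} are proved in Appendix C, and Theorem \ref{T33} in Appendix D.

\section{ON THE DURBIN-WATSON TEST}

The Durbin-Watson statistic and its limit are
\[
\dn=\frac{\sk(\ek-\eek)^2}{\sum_{k=0}^n\ek^{\,2}},\qquad D^*=2(1-\rho^*).
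\]

\begin{thm}\label{T41}
The statistic $\dn$ converges almost surely to $D^*$.
\end{thm}

\begin{thm}\label{T42}
As $n\to\infty$, $\sqrt n\,(\dn-D^*)\liml\cN(0,4\sigma_\rho^2)$.
\end{thm}

\begin{thm}\label{T43}
The errors $\dn-D^*$ obey the quadratic strong law with variance $4\sigma_\rho^2$. If $\dE[V_1^4]<\infty$, they obey the law of the iterated logarithm with the same variance.
\end{thm}

Pro\"ia's test of $\cH_0:\rho=0$ against $\cH_1:\rho\neq0$ rejects for large values of
\[
T_n=\frac{n}{4\,\tpn^{\,2}}\,(\dn-2)^2.
\]

\begin{thm}\label{T44}
Suppose that $\theta_p\neq0$. Under $\cH_0$, $T_n$ converges in law to the chi-square distribution with one degree of freedom. Under $\cH_1$, $T_n/n\to c^2>0$, and hence $T_n\to\infty$. This convergence is almost sure if $\theta_p^*\neq0$, and holds in probability if $\theta_p^*=0$.
\end{thm}

\begin{rem}
The case $\theta_p^*=0$ is excluded in \cite{P}. There $D^*=2$ although $\rho\neq0$. The theorem shows that the test is nevertheless consistent.
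\end{rem}

Theorems \ref{T41}, \ref{T42} and \ref{T44} are proved in Appendix C, and Theorem \ref{T43} in Appendix D.

\section{CONCLUSION}

The lagged residual $\eek$ contains only one observation that is not a regressor at time $k$, namely $X_{k-p-1}$, and its coefficient is $-\tpn$. This is why $\tpn$ factors out of $\rn$, and why it is the right normalization for the test. The reversed filter identifies the other factor. The argument uses that the process has order at most $p+1$. It does not settle the question raised in \cite{P2} of the limit law under the alternative when the noise has higher order.

\appendix

\section{ON THE STATIONARY SOLUTION}

\subsection{Classical tools}
Let $(d_k)$ be stationary and ergodic, and put $m_n=d_1+\dots+d_n$.
\begin{itemize}
\item[(i)] If $d_1$ is integrable, then $m_n/n\to\dE[d_1]$ a.s. This is Birkhoff's theorem.
\item[(ii)] If the $d_k$ are martingale differences with $\dE[d_1^2]=s^2<\infty$, then $m_n/\sqrt n\liml\cN(0,s^2)$; see \cite{Bil}, \cite{Ibr}.
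\end{itemize}
Two more results are used in Appendix D only.
\begin{itemize}
\item[(iii)] Under the hypotheses of (ii), $\limsup m_n/\sqrt{2n\log\log n}=s$ a.s.; see \cite{Sto}.
\item[(iv)] Any martingale converges a.s.\ on the event where the conditional second moments of its increments have a finite sum; see \cite[Theorem 2.17]{HH}.
\end{itemize}

\subsection{Proof of Lemma \ref{L21}}
The zeros of $Q$ lie outside the closed unit disk. Hence there is $0<r<1$ such that any sequence satisfying $\sum_iq_iu_{k-i}=0$ for all large $k$ is $O(r^k)$. This applies to the coefficients of $1/Q(z)=\sum_{j\geq0}\psi_jz^j$, where $\psi_0=1$. Enlarging the probability space, extend $(V_k)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and set
\[
Y_k=\sum_{j\geq0}\psi_jV_{k-j}.
\]
The sequence $(Y_k,V_k)$ is stationary, ergodic and square-integrable, and $\sum_iq_iY_{k-i}=V_k$. Multiplying this equation by $Y_{k-d}$ and taking expectations shows that $\lambda_d=\sigma^{-2}\dE[Y_0Y_d]$ solves $B\Lambda=e$. With this choice, $\sigma^2\Delta_m$ is the covariance matrix of $(Y_1,\dots,Y_m)$. It is positive definite, because $v_1Y_1+\dots+v_jY_j$ is the sum of $v_jV_j$ and a variable independent of $V_j$.

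For uniqueness, let $Bu=0$. Extend $u$ to an even sequence on $\mathbb Z$ such that $\sum_iq_iu_{d-i}=0$ for all $d\geq0$. This sequence is summable. The sequence $d\mapsto\sum_{i,j}q_iq_ju_{d+j-i}$ is even and vanishes for $d\geq0$, so it is zero. Its Fourier transform is that of $u$ multiplied by $|Q|^2$, which does not vanish on the unit circle. Thus $u=0$. \qed

\subsection{Limits of the basic sums}
Eliminating $\veps_k$ from \eqref{model} gives, for all $k\geq1$,
\begin{equation}\label{V}
V_k=\sum_{i=0}^{p+1}q_iX_{k-i}=X_k-\beta'\Phi_{k-1}+cX_{k-p-1}.
\end{equation}
Define
\[
M_n=\sk\Phi_{k-1}V_k,\qquad L_n=\sk X_{k-p-1}V_k,\qquad N_n=\begin{pmatrix}M_n\\L_n\end{pmatrix}.
\]

\begin{lem}\label{sums}
Almost surely,
\[
\frac{S_{n-1}}n\to\sigma^2\Delta_p,\qquad\frac1n\sk X_kV_k\to\sigma^2,\qquad\frac{N_n}n\to0.
\]
In addition, $N_n/\sqrt n\liml\cN(0,\sigma^4\Delta_{p+1})$.
\end{lem}

\begin{proof}
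By \eqref{V}, $X_k-Y_k$ solves the homogeneous recursion, so it is $O(r^k)$ a.s. The series $\sum_{k\geq1}r^k(|Y_k|+|V_k|)$ has finite mean. Therefore replacing $X$ by $Y$ changes each sum in the statement by $O(1)$ a.s. After this replacement, the three almost sure limits follow from (i). For $v\in\mathbb R^{p+1}$, the increments of $v'N_n$ become
\begin{equation}\label{dk}
d_k=\eta_{k-1}V_k,\qquad\eta_{k-1}=\sum_{j=1}^{p+1}v_jY_{k-j}.
\end{equation}
These are stationary ergodic martingale differences for $\cF_k=\sigma(V_j,\,j\leq k)$, with variance $\sigma^4v'\Delta_{p+1}v$. Apply (ii) and the Cram\'er-Wold device.
\end{proof}

\section{PROOFS FOR THE AUTOREGRESSIVE ESTIMATOR}

\subsection{Time reversal}
Put $\delta_n=1+Y_n^2+\dots+Y_{n-p}^2$. We write
\[
x_n\simeq y_n\qquad\text{if}\qquad\sup_n\,\|x_n-y_n\|/\delta_n<\infty\as
\]
This relation is preserved under multiplication by almost surely bounded sequences. The $\delta_n$ are identically distributed and integrable. So $\delta_n/n\to0$ a.s.\ by the Borel-Cantelli lemma, and $\delta_n/\sqrt n\to0$ in probability. Errors of this size therefore affect neither strong laws nor central limit theorems.

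Reverse the coefficients in \eqref{V} and define
\begin{equation}\label{W}
W_k=\sum_{i=0}^{p+1}q_iX_{k-p-1+i}=cX_k-(J\beta)'\Phi_{k-1}+X_{k-p-1}.
\end{equation}

\begin{lem}\label{reversal}
We have $\sk\Phi_{k-1}W_k\simeq JM_n$ and $\sk X_kW_k\simeq L_n$.
\end{lem}

\begin{proof}
For $0\leq i,j\leq p+1$, let $s_n(i,j)=\sk X_{k-i}X_{k-j}$. If $i,j\leq p$, then
\[
s_n(i,j)-s_n(i+1,j+1)=X_{n-i}X_{n-j}-X_{-i}X_{-j}\simeq0,
\]
since $X_k-Y_k$ is a.s.\ bounded. So, up to $\simeq$, the sum $s_n(i,j)$ depends only on $|i-j|$. Consequently
\[
\sk X_{k-j}W_k=\sum_iq_i\,s_n(j,p+1-i)\simeq\sum_iq_i\,s_n(p+1-j,i)=\sk X_{k-p-1+j}V_k.
\]
Take $j=1,\dots,p$ for the first claim and $j=0$ for the second.
\end{proof}

\subsection{Proofs of Theorems \ref{T21} and \ref{T22}}
By \eqref{V} and \eqref{W},
\begin{equation}\label{forward}
X_k-{\theta^*}'\Phi_{k-1}=\alpha(V_k-cW_k).
\end{equation}
Multiply by $\Phi_{k-1}$ and sum. By \eqref{ls} and Lemma \ref{reversal}, $S_{n-1}(\tn-\theta^*)\simeq\alpha(I-cJ)M_n$. Hence
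\begin{equation}\label{exptheta}
n(\tn-\theta^*)\simeq K_nM_n,\qquad K_n=\alpha\,nS_{n-1}^{-1}(I-cJ)\to\sigma^{-2}P_B\as
\end{equation}
Both theorems now follow from Lemma \ref{sums} and Slutsky's lemma, since $P_B\Delta_pP_B'=\Sigma_\theta$. \qed

\section{PROOFS FOR THE RESIDUAL STATISTICS}

\subsection{Proof of Theorem \ref{T31}}
The sequence $(\tn)$ converges, so it is a.s.\ bounded. The normal equations \eqref{ls} and Lemma \ref{reversal} give, respectively,
\begin{equation}\label{pairings}
\sk\ek\,\Phi_{k-1}=S\tn\simeq0,\qquad\sk\ek W_k\simeq U_n:=L_n-\tn'JM_n.
\end{equation}
By Lemma \ref{sums}, $U_n=o(n)$ a.s.

Write $\equiv$ for equality, for $1\leq k\leq n$, up to a term $g_n'\Phi_{k-1}$, where $(g_n)$ is a.s.\ bounded and does not depend on $k$. By the definitions,
\[
\ek\equiv X_k,\qquad\eek\equiv-\tpn X_{k-p-1},\qquad W_k\equiv cX_k+X_{k-p-1}.
\]
Together with \eqref{forward}, this gives
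\[
\ek\equiv\alpha(V_k-cW_k),\qquad\eek\equiv\tpn\,(c\,\ek-W_k).
\]
Multiply these two relations by $\ek$ and sum. By \eqref{pairings} the terms $g_n'\Phi_{k-1}$ drop out, and we obtain
\begin{align}
E_n:=\sk\ek^{\,2}&\simeq\alpha\Big(\sk X_kV_k-\tn'M_n-cU_n\Big),\label{E}\\
\sk\ek\,\eek&\simeq\tpn\,(cE_n-U_n).\label{C}
\end{align}
By \eqref{E} and Lemma \ref{sums}, $E_n/n\to\alpha\sigma^2>0$ a.s. The denominator of $\rn$ is $E_n+X_0^2-\wh\veps_n^{\,2}\simeq E_n$. So $(\rn)$ is a.s.\ bounded, and \eqref{C} reads $E_n\rn\simeq\tpn(cE_n-U_n)$. Multiplying by $n/E_n$, we reach the precise form of \eqref{idea}:
\begin{equation}\label{key}
n\rn\simeq n\,\tpn\Big(c-\frac{U_n}{E_n}\Big).
\end{equation}
Since $U_n/E_n\to0$ a.s., $\rn\to c\,\theta_p^*$ a.s. \qed

\subsection{Proof of Theorem \ref{T32}}
Subtract $n\rho^*=nc\,\theta_p^*$ from \eqref{key} and use the last coordinate of \eqref{exptheta}:
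\begin{equation}\label{exprho}
n(\rn-\rho^*)\simeq c\,e'JK_nM_n-\frac{n\,\tpn}{E_n}\,\big(L_n-\tn'JM_n\big).
\end{equation}
The coefficient of $L_n$ converges a.s.\ to $\sigma^{-2}\varphi$. That of $M_n$ converges a.s.\ to
\[
\sigma^{-2}\big(cJP_Be+\alpha^{-1}\theta_p^*J\theta^*\big)'=\sigma^{-2}P_L',
\]
by the definitions of $P_B$ and $\theta^*$. Thus \eqref{exptheta} and \eqref{exprho} say that
\begin{equation}\label{joint}
n\begin{pmatrix}\tn-\theta^*\\\rn-\rho^*\end{pmatrix}\simeq P_nN_n\qquad\text{with}\qquad P_n\to\sigma^{-2}P\as
\end{equation}
Divide by $\sqrt n$. Lemma \ref{sums} and Slutsky's lemma give the limit $\cN(0,P\Delta_{p+1}P')$.

It remains to derive the closed form \eqref{gamma}. The system $B\Lambda=e$ can be written $\Delta_{p+2}\,q=e$, so $\Delta_{p+2}(q-cJq)=e-cJe$. Let $a=(1,-{\theta^*}')'$. Since $\alpha(q-cJq)=(a',0)'$, the first $p+1$ rows give
\begin{equation}\label{a}
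\Delta_{p+1}\,a=\alpha e,\qquad\text{and hence}\qquad\Delta_{p+1}Ja=\alpha Je.
\end{equation}
Let $G$ have law $\cN(0,\Delta_{p+1})$, let $G_0$ be its first $p$ coordinates, and put $Z=(Ja)'G$. By \eqref{a}, $Z$ is independent of $G_0$ and has variance $\alpha$. The first $p$ coordinates of $PG$ are $P_BG_0$, with covariance $\Sigma_\theta$. By \eqref{exprho}, the last one is $c\,(P_BG_0)_p-\alpha^{-1}\theta_p^*Z$. The covariance of $PG$ is therefore \eqref{gamma}. \qed

\subsection{Proofs of Theorems \ref{T41}, \ref{T42} and \ref{T44}}
Expanding the square shows that the numerator of $\dn$ is $\simeq2E_n(1-\rn)$. Its denominator is $E_n+X_0^2$, and $0\leq\dn\leq4$. Therefore
\begin{equation}\label{expD}
n(\dn-D^*)\simeq-2n(\rn-\rho^*),
\end{equation}
which proves Theorems \ref{T41} and \ref{T42}.

Under $\cH_0$ we have $c=0$, $\theta^*=\theta$, $D^*=2$ and $\sigma_\rho^2=\theta_p^2$. The chi-square limit then follows from Theorems \ref{T21} and \ref{T42}. For any $\rho$, \eqref{key} and \eqref{expD} give
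\[
1-\dn/2=\tpn\,\big(c+o(1)\big)+O(\delta_n/n)\as
\]
If $\theta_p^*\neq0$, divide by $\tpn$ and square to get $T_n/n\to c^2$ a.s. If $\theta_p^*=0$, then $\sqrt n\,\tpn$ has a nondegenerate normal limit by Theorem \ref{T22}. Hence $\tpn\neq0$ with probability tending to one, and $\delta_n/(n\tpn)\to0$ in probability. So $T_n/n\to c^2$ in probability. \qed

\begin{rem}
In the same way $\rn/\tpn\to c$. The variance estimator $(1-\rn^{\,2}/\tpn^{\,2})(E_n+X_0^2)/n$ of \cite{P} therefore tends to $(1-c^2)\alpha\sigma^2=\sigma^2$, almost surely if $\theta_p^*\neq0$ and in probability otherwise. The auxiliary Theorem 3.4 of \cite{P}, whose proof is left to the reader there, asserts almost sure convergence without this distinction. We do not claim it when $\theta_p^*=0$.
\end{rem}

\section{PROOFS OF THE ALMOST SURE RATES}

We prove Theorems \ref{T23}, \ref{T33} and \ref{T43} together. Let $\xi_n$ be the vector formed by $\tn-\theta^*$ and $\rn-\rho^*$. Let $\widetilde N_n=N_n+O(1)$ be obtained from $N_n$ by replacing $X$ with $Y$. By \eqref{joint},
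\begin{equation}\label{R}
\xi_n=\frac{P\widetilde N_n}{\sigma^2n}+R_n,\qquad\|R_n\|=o\big(\|\widetilde N_n\|/n\big)+O(\delta_n/n)\as
\end{equation}
By \eqref{expD}, $\dn-D^*$ has an expansion of the same form, with $P$ replaced by $-2$ times its last row. So it suffices to deduce both laws for $\xi_n$ from \eqref{R}. For a fixed $v\neq0$, write $m_n=v'\widetilde N_n=d_1+\dots+d_n$ as in \eqref{dk}, and $s^2=\sigma^4v'\Delta_{p+1}v$.

\subsection{The law of the iterated logarithm}
By (iii), $\widetilde N_n/n$ obeys this law with covariance $\sigma^4\Delta_{p+1}$. In particular $\|\widetilde N_n\|^2=O(n\log\log n)$ a.s. If $\dE[V_1^4]<\infty$, then $\dE[\delta_0^2]<\infty$ by Minkowski's inequality, and $\delta_n=o(\sqrt n)$ a.s.\ by the Borel-Cantelli lemma. Hence $\|R_n\|^2=o(n^{-1}\log\log n)$ a.s., and $\xi_n$ obeys the law with covariance $\Gamma$.

The lower bound in \eqref{normlil} follows by projecting on a leading unit eigenvector of $\Sigma_\theta$. For the upper bound, let $F$ be a finite $t$-net of the unit sphere of $\mathbb R^p$, with $0<t<1$. Then $(1-t)\|x\|\leq\max_{w\in F}w'x$ for every $x$. The upper limit in \eqref{normlil} is thus at most $(1-t)^{-2}\lambda_{\max}(\Sigma_\theta)$ a.s. Let $t\to0$ along a sequence. \qed

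\subsection{The quadratic strong law}
We use the usual telescoping of $m_k^2/k$; compare \cite{Ber}. It gives
\[
\sum_{k=1}^{n-1}\frac{m_k^2}{k(k+1)}=\sk\frac{d_k^2}k+2\sum_{k=2}^n\frac{m_{k-1}d_k}k-\frac{m_n^2}n.
\]
By (i) and summation by parts, the first sum on the right is a.s.\ equivalent to $s^2\log n$. By (iii), the last term is $O(\log\log n)$ a.s. For the middle sum, consider the martingale differences $m_{k-1}d_k/(k\log k)$, $k\geq3$. Their conditional second moments are
\[
\frac{\sigma^2m_{k-1}^2\eta_{k-1}^2}{(k\log k)^2}=O\Big(\frac{\eta_{k-1}^2\log\log k}{k(\log k)^2}\Big)\as
\]
The terms inside the $O$ have summable expectations, so they are a.s.\ summable. By (iv) and Kronecker's lemma, the middle sum is $o(\log n)$ a.s. Thus $\sk m_k^2/k^2\sim s^2\log n$ a.s. By polarization, $\widetilde N_n/n$ obeys the quadratic strong law with covariance $\sigma^4\Delta_{p+1}$.

Next, $\sum_k\delta_k^2/k^2<\infty$ a.s., because
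\[
\sum_{k\geq1}\dE\big[\min(1,\delta_k^2/k^2)\big]\leq\dE\int_0^\infty\min(1,\delta_0^2/t^2)\,dt=2\,\dE[\delta_0].
\]
So \eqref{R} gives $\sk\|R_k\|^2=o(\log n)$ a.s. By the Cauchy-Schwarz inequality the cross terms are also $o(\log n)$, and $\xi_n$ obeys the quadratic strong law with covariance $\Gamma$. \qed

\section{THE LINK WITH DURBIN'S STATISTIC}

Durbin's statistic \cite{D70} is $\rn\sqrt{n/(1-n\wh v_n)}$, where $\wh v_n=n^{-1}(E_n+X_0^2)(S_{n-1}^{-1})_{11}$ is the usual estimate of the variance of the first fitted coefficient. By Appendix C.1 and Lemma \ref{sums}, $n\wh v_n\to\alpha(\Delta_p^{-1})_{11}$ a.s.

The vector $a+\theta_p^*Ja$ has the form $(u',0)'$ with $u_1=1-(\theta_p^*)^2$, and \eqref{a} gives $\Delta_pu=\alpha e$. Hence $\alpha(\Delta_p^{-1})_{11}=1-(\theta_p^*)^2$, so that
\[
1-n\wh v_n=\tpn^{\,2}+o(1)\as
\]
Thus the normalizations of Durbin and Pro\"ia agree asymptotically for every $|\rho|<1$. The case $\rho=0$ is the result of \cite[Appendix D]{P}.

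\end{document}
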